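\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\allowdisplaybreaks

\title{Sharp Generalization of M-L2O:\\ Fast Rates and the Cost of Unrolling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
M-L2O meta-trains a learned optimizer and adapts it at test time. Its generalization
bound, due to Yang et al.\ (2023), decays as $K^{-1/4}+(\delta N)^{-1/2}$ after $K$ epochs on
$N$ samples, and every term is exponential in the unroll length $T$. We prove a bound that
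decays as $1/K+\log(1/\delta)/N$ and is quadratic in the task shift. The horizon enters through
$T$ and $\Lambda=\min\{Q^T,\,T+T^{2/3}\rho_\theta^{1/3}\}$, where $Q>1$ and $\rho_\theta$ are
regularity constants of the original analysis. In particular, the bound is polynomial in $T$ and
$\rho_\theta$. The reason is that a convex meta-objective automatically has gradients of size
$\cO(T)$, however unstable the unrolled trajectory is. If the testing risk is also locally convex,
a second bound holds without $\Lambda$. For convex tasks, multi-step adaptation gives an error
that is the product of the training and adaptation mismatches. We prove lower bounds for all
learners that match the statistical and shift terms. They show that when $\rho_\theta$ is
unrestricted, $\Theta(T^2Q^{2T}\log(1/\delta)/\varepsilon)$ samples are necessary and sufficient
for error $\varepsilon$, where the earlier bound asks for $Q^{4T}/(\delta\varepsilon^2)$.
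\end{abstract}

\section{Introduction}

In Learning to Optimize (L2O), a parameterized update rule, the \textbf{optimizer}, is trained
by running it for $T$ steps on a sample problem, the \textbf{optimizee}, and differentiating the
final loss \citep{andry}. The result may work poorly on other tasks. \citet{yang} address this
with M-L2O, which trains the optimizer with the nested update of MAML \citep{finn} and
fine-tunes it on an adaptation task before testing.

Their main theorem bounds the excess testing risk, with probability $1-\delta$ and for fixed
convexity and step-size parameters, by
\begin{equation}\label{eq:old}
\cO\Big(\frac{Q^{5T/2}}{K^{1/4}}+\frac{Q^{3T}}{\sqrt K}+\frac{Q^{2T}}{\sqrt{\delta N}}
+Q^T\delta_{13}+\alpha Q^{T}\big(Q^{2T}\Delta_{12}+TQ^T\widetilde\Delta_{12}\big)\Big).
\end{equation}
Here $Q>1$ bounds the expansion of one optimizee step and $\alpha$ is the adaptation step size.
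The quantity $\delta_{13}$ is the distance between the best optimizers for training and testing,
and $\Delta_{12},\widetilde\Delta_{12}$ compare the training and adaptation tasks. The bound is
informative only if $K$ and $N$ are exponential in $T$. We ask how much of this cost is real.

The powers of $Q$ come from multiplying $T$ Jacobians, and such a product can be large. However,
the iterates themselves move by a bounded amount in each step. A large derivative with respect to
the optimizer therefore cannot persist over an interval of constant length. Convexity would force
it to persist, and so would a moderate third derivative. Both hypotheses are already part of the
analysis of \citet{yang}. Using them in this way leads to the following contributions.
\begin{itemize}
\item We improve every term of \eqref{eq:old}, for a larger range of step sizes
(Theorem~\ref{thm:main} and Table~\ref{tab}). We also drop the assumption that a non-trivial meta
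optimum exists, and show that it is incompatible with the step sizes used in \eqref{eq:old}.
\item For convex tasks, we show that adaptation for $n$ steps multiplies the transfer error by a
factor that is small when the adaptation and testing tasks are close (Theorem~\ref{thm:adapt}).
\item We construct L2O instances on which no learner can improve the statistical and shift terms
(Theorem~\ref{thm:lower}). The bounds match up to constants, except for a factor of at most
$T^{4/3}$ in an intermediate range of exponentially large $\rho_\theta$.
\end{itemize}

\begin{table}[h]
\centering
\caption{Orders of the error terms for fixed $\mu$ and $\beta$, with $\iota=\log(2/\delta)$.
The sampling and shift entries of the last three rows are optimal in the regimes of
Theorem~\ref{thm:lower}.}\label{tab}
\medskip
\begin{tabular}{lccc}
\toprule
 & Meta-training & Sampling & Task shift\\
\midrule
\citet{yang} & $Q^{5T/2}K^{-1/4}+Q^{3T}K^{-1/2}$ & $Q^{2T}/\sqrt{\delta N}$ & $Q^T\delta_{13}$\\
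Theorem~\ref{thm:main}, any $\rho_\theta$ & $T^2Q^{2T}/K$ & $T^2Q^{2T}\iota/N$ & $(Q^T\delta_{13})^2$\\
Theorem~\ref{thm:main}, $\rho_\theta=\cO(T)$ & $T^4/K$ & $T^4\iota/N$ & $(T\delta_{13})^2$\\
Theorem~\ref{thm:main}, convex test, any $\rho_\theta$ & $T^2/\sqrt K$ & $T^2\sqrt{\iota/N}$ & $T\delta_{13}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Works}

\subsection{Learning to Optimize}
The closest work is \citet{yang}, whose model and algorithm we use. We know of no later
improvement of their theorem. \citet{song} bound the loss of convergence speed of a trained
optimizer on out-of-distribution problems. \citet{sucker} and \citet{goyal} give generalization
guarantees when training and testing problems share a distribution.

\citet{metz} describe exploding meta-gradients and counter them by smoothing the meta-objective.
For step-size tuning on quadratics, \citet{wang21} prove that the meta-gradient can explode and
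that taking the logarithm of the objective prevents this. Their losses are not Lipschitz, so the
example lies outside our setting. Our results leave the meta-objective unchanged. Exponential
dependence on the unroll length also appears in the stability bounds of \citet{bao}, and
\citet{wang24} prove lower bounds on the stability of such algorithms. Our lower bounds concern
excess risk and apply to all learners.

\subsection{Fast Adaptation}
\citet{fallah} analyze MAML with strongly convex losses, and the first two terms of
\eqref{eq:old} derive from their work. The third derives from \citet{shalev}. High-probability
fast rates for strongly convex Lipschitz losses are now available \citep{klochkov,nguyen}, and
\citet{scaman} study minimax rates under distribution shift. These results take the regularity of
the objective as given, and assume that the evaluated risk is strongly convex or satisfies a
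related growth condition. Here the testing risk may be non-convex, and the main issue is how its
regularity and that of the training risk depend on $T$. Rates of the form ``initial distance over
$\sqrt n$'' are standard in gradient-based meta-learning \citep{denevi,khodak}, and
Theorem~\ref{thm:adapt} uses that mechanism. What is new there is the dependence on $T$ and its
optimality among L2O problems.

\section{Problem Formulation and Algorithm}

\subsection{L2O Problem Definition}
The indices $i=1,2,3$ denote the training, adaptation and testing tasks. Task $i$ has a loss
$l_i(\theta;\xi)$ with $\theta\in\R^d$ and a data distribution $P_i$. Let $\hat l_{i,t}$ be the
average loss on the batch used at step $t$. From a fixed point $\theta_0$, the optimizer with
weights $\phi\in\R^p$ produces
\begin{equation}\label{eq:unroll}
\theta^i_{t+1}(\phi)=\theta^i_t(\phi)+m\big(\nabla\hat l_{i,t}(\theta^i_t(\phi)),\phi\big),
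\qquad t=0,\dots,T-1 .
\end{equation}
Its loss, population risk and empirical risk are
\[
f_i(\phi;\xi)=l_i(\theta_T^i(\phi);\xi),\qquad
g_T^i(\phi)=\E_{\xi\sim P_i}f_i(\phi;\xi),\qquad
\hat g_T^i(\phi)=\frac1N\sum_{j=1}^Nf_i(\phi;\xi^i_j),
\]
where the evaluation sample $\xi^i_1,\dots,\xi^i_N$ is i.i.d.\ from $P_i$. As in the analysis of
\citet{yang}, $\theta_0$ does not change between epochs, and the evaluation sample is independent
of the batches in \eqref{eq:unroll}. We condition on these batches. Corollary~\ref{cor:reuse}
removes the independence.

\subsection{M-L2O Algorithm}
Let $\hat G_T(\phi)=\hat g^1_T(\phi-\alpha\nabla\hat g^1_T(\phi))$, and let $\Pi_\Phi$ be the
projection onto a closed convex set $\Phi\subset\R^p$. From a fixed $\phi_0\in\Phi$, M-L2O trains
for $K\ge1$ epochs and then takes one adaptation step:
\begin{equation}\label{eq:alg}
\phi_{k+1}=\Pi_\Phi\big(\phi_k-\beta_k\nabla\hat G_T(\phi_k)\big),\qquad
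\phi^+=\phi_K-\alpha\nabla\hat g_T^2(\phi_K).
\end{equation}
We assume that $g_T^1$ and $g_T^3$ have minimizers $\phi^1_*$ and $\phi^3_*$ on $\R^p$, and write
\[
\cE(\phi)=g_T^3(\phi)-g_T^3(\phi_*^3),\qquad \delta_{13}=\|\phi_*^1-\phi_*^3\|.
\]
The generalization error of M-L2O is $\cE(\phi^+)$.

\section{Generalization Theorem of M-L2O}

\subsection{Technical Assumptions and Definitions}

\begin{assumption}\label{ass:cvx}
We have $\phi_*^1\in\Phi$. There are $\mu,r>0$ such that, for every $\xi$ and every choice of
batches, $f_1(\cdot;\xi)$ is $\mu$-strongly convex on
$U=\{\phi:\operatorname{dist}(\phi,\Phi)\le r\}$.
\end{assumption}

Equivalently, $\hat g^1_T$ is strongly convex on $U$ for every sample, as one sees by taking all
sample points equal. \citet{yang} make this assumption without naming a domain. A domain is
needed, since a Lipschitz function cannot be strongly convex on all of $\R^p$. This is why
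\eqref{eq:alg} contains a projection, as in \citet{fallah}. No convexity is assumed for tasks 2
and 3.

\begin{assumption}\label{ass:lip}
For all $i$ and $\xi$, the loss $l_i(\cdot;\xi)$, its gradient and its Hessian are Lipschitz with
constants $M$, $L$ and $\rho$. The map $m(z,\phi)$ is $M_{m1}$-Lipschitz in $z$ and
$M_{m2}$-Lipschitz in $\phi$, and its derivative is $L_m$-Lipschitz. Each $\theta^i_T$ is $C^2$,
and $\nabla^2_\phi\theta^i_T$ is $\rho_\theta$-Lipschitz, where $\rho_\theta=\infty$ is allowed.
\end{assumption}

These are the Lipschitz conditions of \citet{yang}. The condition on the derivative of $m$ is not
listed in their assumptions, but it is used from their Lemma 3 onward. We take $M,L,M_{m1},M_{m2}$
to be positive. The notation $\cO(\cdot)$ hides only $M,L,\rho,M_{m1},M_{m2},L_m$ and $r$. We keep
$\rho_\theta$ explicit because it may depend on $T$. Define
\begin{gather*}
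Q=1+M_{m1}L,\qquad G=MT\Big(M_{m2}+\frac{2MM_{m1}}r\Big),\qquad
\Lambda=\min\big\{Q^T,\;T+T^{2/3}\rho_\theta^{1/3}\big\},\\
M_\theta=\sup\|\nabla_\phi\theta_T^i(\phi)\|,\qquad M_g=MM_\theta,\qquad
H=\sup\|\nabla_\phi^2f_i(\phi;\xi)\|,
\end{gather*}
where the suprema run over $\phi\in\R^p$ and all tasks, batches and $\xi$. The adaptation task
enters through
\[
\Gamma_{12}=\sup_{\phi\in\Phi}\|\nabla\hat g_T^1(\phi)-\nabla\hat g_T^2(\phi)\|.
\]
Following \citet{yang}, let $\Delta_{12}$ and $\widetilde\Delta_{12}$ be uniform bounds on the
gradient and Hessian differences between corresponding empirical optimizee losses of tasks 1
and 2.

\subsection{Main Theorem}
We first describe the landscape of the optimizer's risk.

\begin{proposition}\label{prop:reg}
Under Assumption~\ref{ass:lip}, the following hold.
\begin{enumerate}
\item[(a)] If $f$ is one of $f_i(\cdot;\xi)$, $\hat g_T^i$, $g_T^i$ and is convex on $U$, then
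$\|\nabla f\|\le G=\cO(T)$ on $\Phi$.
\item[(b)] $M_g=\cO(\Lambda)$ and $H=\cO(\Lambda^2)$.
\item[(c)] $\Gamma_{12}=\cO\big(\min\{T+\sqrt{TH},\;Q^{2T}\Delta_{12}+TQ^T\widetilde\Delta_{12}\}\big)$.
\end{enumerate}
\end{proposition}

The estimates involving $Q^T$ are due to \citet{yang}, and we include a short proof. The
polynomial estimates are the new ones.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:cvx} and~\ref{ass:lip} hold, and run \eqref{eq:alg} with
\[
0\le\alpha\le\alpha_0:=\frac{\sqrt\mu}{4H^{3/2}},\qquad
\beta_k=\min\Big\{\beta,\frac8{\mu(k+1)}\Big\},\qquad 0<\beta\le\frac8\mu .
\]
For $\delta\in(0,1)$, put $\iota=\log(2/\delta)$, $\kappa=\max\{50,8/(\mu\beta)\}$ and
\[
R_0=\frac G\mu\Big(\sqrt{\frac\kappa K}+4\sqrt{\frac\iota N}\Big),\qquad
R=R_0+\delta_{13}+\alpha\Gamma_{12}.
\]
With probability at least $1-\delta$, we have $\|\phi_K-\phi_*^1\|\le R_0$ and
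$\cE(\phi^+)\le\min\{HR^2/2,\;M_gR\}$. In particular,
\begin{equation}\label{eq:new}
\cE(\phi^+)=\cO\bigg(\Lambda^2\Big[\frac{T^2}{\mu^2}\Big(\frac\kappa K+\frac\iota N\Big)
+\delta_{13}^2+\alpha^2\Gamma_{12}^2\Big]\bigg).
\end{equation}
If $g_T^3$ is convex on the ball of radius $r$ around $\phi_*^3$, then on the same event
\begin{equation}\label{eq:newcvx}
\cE(\phi^+)\le GR=\cO\bigg(\frac{T^2}\mu\Big(\sqrt{\frac\kappa K}+\sqrt{\frac\iota N}\Big)
+T\delta_{13}+T\alpha\Gamma_{12}\bigg).
\end{equation}
\end{theorem}

The radius $R_0$ is linear in $T$ and does not involve $H$, $\rho_\theta$ or the dimensions. Thus
locating the best training optimizer never has an exponential cost. Such a cost can arise only
from the sensitivity of the testing risk. Since $H\ge\mu$, we have $\alpha H\le1/4$, and
Proposition~\ref{prop:reg}(c) gives $\alpha\Gamma_{12}=\cO(\alpha T+\sqrt{\alpha T})$. So the
adaptation term hides no exponential either.

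\begin{remark}[The range of $\alpha$]\label{rem:alpha}
\citet{yang} require $\alpha\le\mu/(8\rho_gM_g)$, where $\rho_g$ is a Lipschitz constant of the
Hessians $\nabla^2f_i(\cdot;\xi)$. This implies $\alpha\le\alpha_0$. Their estimates allow steps
of order $Q^{-4T}$, whereas $\alpha_0=\Omega(\sqrt\mu\,\Lambda^{-3})$. The theorem also holds with
$\min\{G,M_g\}$ in place of $G$. With this choice, each term of $M_gR$ is at most a constant times
the corresponding term of \eqref{eq:old}, so the new bound is never of larger order.
\end{remark}

\begin{remark}[Comparison with transfer learning]\label{rem:tl}
Let $\widetilde\phi_*$ be an unconstrained minimizer of $\hat g^1_T$. Assumption 2 of \citet{yang}
asks for a point $\phi\ne\widetilde\phi_*$ with
$\phi-\alpha\nabla\hat g_T^1(\phi)=\widetilde\phi_*$. No such point exists when
$\alpha\le\alpha_0$. Moreover, Theorem~\ref{thm:main} remains true if $\alpha$ is set to zero
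during training only, which is transfer learning. Hence, wherever the bounds of
Section~\ref{sec:lower} match, the two methods have worst-case errors of the same order.
\end{remark}

In practice the same data may be used both to unroll and to evaluate. Then $\hat g^1_T$ is no
longer an average of independent terms, but the radius stays polynomial in $T$.

\begin{corollary}\label{cor:reuse}
If the batches in \eqref{eq:unroll} depend arbitrarily on the evaluation sample, then
Theorem~\ref{thm:main} holds with
$\iota=\log(2/\delta)+\cO\big(d\,[T+\log N+\log(1+\operatorname{diam}\Phi)]\big)$.
\end{corollary}

\subsection{Adaptation with Several Steps}
A single small step cannot be expected to remove the shift $\delta_{13}$. Suppose that a bound
$\bar\delta\ge\delta_{13}$ is known. Put $D=\bar\delta+R_0$ and
$\Psi=\{\phi\in\Phi:\|\phi-\phi_K\|\le D\}$. Given fresh samples $\xi_1,\dots,\xi_n\sim P_2$,
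replace the last step of \eqref{eq:alg} by
\[
\psi_1=\phi_K,\qquad
\psi_{j+1}=\Pi_\Psi\Big(\psi_j-\frac D{G\sqrt n}\nabla f_2(\psi_j;\xi_j)\Big),\qquad
\bar\psi=\frac1n\sum_{j=1}^n\psi_j .
\]
Let $\Gamma_{23}=\sup_{\phi\in\Phi}\|\nabla g_T^2(\phi)-\nabla g_T^3(\phi)\|$.

\begin{theorem}\label{thm:adapt}
In the setting of Theorem~\ref{thm:main}, suppose that $\phi_*^3\in\Phi$ and that $g_T^3$ and all
$f_2(\cdot;\xi)$ are convex on $U$. With probability at least $1-2\delta$,
\[
\cE(\bar\psi)\le(\bar\delta+R_0)\,\min\Big\{2G,\;2\Gamma_{23}+5G\sqrt{\iota/n}\Big\}.
\]
\end{theorem}

In Equation (8) of \citet{yang}, the training and adaptation mismatches are added. Here they are
multiplied, so the error is small as soon as either task is close to the testing task and well
sampled. For example, if $\bar\delta=\Gamma_{23}=0$ and $K\ge\kappa N$, the error is
$\cO(T^2\iota/(\mu\sqrt{Nn}))$.

\section{Lower Bounds}\label{sec:lower}

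A \emph{learner} is any randomized map from the $N$ training evaluation samples, and in part (c)
below also the $n$ adaptation samples, to weights $\hat\phi$. In our instances the unrolled
trajectories do not depend on the batches, so the algorithms above are learners in this sense. For
a method that extracts information from further data, $N$ and $n$ should count those data too.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $T\ge8$, $0<\mu\le T$,
$0<\delta\le1/16$ and $\bar\delta\ge0$, and suppose that
\[
D_*:=\bar\delta+\frac T\mu\sqrt{\frac\iota N}\le\frac12,\qquad \iota=\log(2/\delta).
\]
In each case below there are two instances satisfying Assumptions~\ref{ass:cvx}
and~\ref{ass:lip}, with $\Phi=[-1,1]$, $r=1$ and $\delta_{13}=\bar\delta$, such that every learner
satisfies the stated inequality on one of them with probability greater than $2\delta$. Lipschitz
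constants that are not specified are at most $C$.
\begin{enumerate}
\item[(a)] For any $Q>1$ and $\rho_\theta\in[0,\infty]$, with $L=1$, $M_{m1}=Q-1$, $M_{m2}=Q$ and
$\Gamma_{12}=0$,
\[
\cE(\hat\phi)\ge c\min\{1,\Lambda_-^2D_*^2\},\qquad \Lambda_-=\min\{Q^T,\;T+\rho_\theta^{1/3}\}.
\]
\item[(b)] For any $\rho_\theta\le2^{T/2}$, with $\Gamma_{12}=0$, we have
$\cE(\hat\phi)\ge c\min\{1,\Lambda^2D_*^2\}$.
\item[(c)] Let $\bar\Gamma\ge0$, and suppose that
$\lambda:=32n^{1/4}/D_*\le2^{\lfloor T/4\rfloor}$. With $\rho_\theta=CT\lambda^3$,
$\Gamma_{23}\le\bar\Gamma$ and the hypotheses of Theorem~\ref{thm:adapt},
\[
\cE(\hat\phi)\ge c\,D_*\min\Big\{T,\;\bar\Gamma+T\sqrt{\iota/n}\Big\}.
\]
\end{enumerate}
\end{theorem}

For $K\ge\kappa N$ and $\Gamma_{12}=0$, the upper bound \eqref{eq:new} is $\cO(\Lambda^2D_*^2)$.
We have $\Lambda_-\ge\Lambda/2$ if $\rho_\theta\le T$ or $\rho_\theta\ge Q^{3T}$, and
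$\Lambda_-\ge T^{-2/3}\Lambda$ always. So in the small-error regime $\Lambda D_*\le1$,
\eqref{eq:new} is optimal in these two ranges and in the range of (b). Elsewhere it is optimal up
to $T^{4/3}$. In the matching ranges, with $\delta_{13}=0$, the sample complexity for small error
$\varepsilon$ is $\Theta(T^2\Lambda^2\iota/(\mu^2\varepsilon))$.

The condition in (c) holds once $T$ exceeds a constant multiple of $\log(2Nn)$. Part (c) matches
Theorem~\ref{thm:adapt}. With $\bar\Gamma=T$ it also matches the sampling and shift terms of
\eqref{eq:newcvx}. Finally, the restriction $\mu\le T$ loses only a constant, since
Proposition~\ref{prop:reg}(a) forces $\mu\le G$ when $\Phi=[-1,1]$.

\section{Conclusion and Discussion}
Under the assumptions used to analyze M-L2O, meta-training locates the best training optimizer at
a cost polynomial in the unroll length. An exponential generalization error requires both a
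non-convex testing risk and an exponentially large $\rho_\theta$, and in that case it is
unavoidable. Our study is theoretical and keeps the strong convexity assumption on the training
task, which we do not claim for recurrent optimizers. We have not shown that the dependence on $K$
is optimal, although that term is dominated once $K\ge\kappa N$. Remark~\ref{rem:tl} suggests
looking for the empirical advantage of M-L2O in models with several training tasks or larger inner
steps.

\appendix
\section{Appendix}

\subsection{Proof of Supporting Lemmas and Proposition~\ref{prop:reg}}

Put $a_T=TM_{m2}$ and $b_T=2TMM_{m1}$, so that $G=M(a_T+b_T/r)$.

\begin{lemma}\label{lem:coarse}
For all $\phi,\phi'$, we have
$\|\theta_T^i(\phi)-\theta_T^i(\phi')\|\le a_T\|\phi-\phi'\|+b_T$. Hence each $f$ among
$f_i(\cdot;\xi)$, $\hat g^i_T$, $g^i_T$ satisfies
$|f(\phi)-f(\phi')|\le M(a_T\|\phi-\phi'\|+b_T)$.
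\end{lemma}
\begin{proof}
The gradients fed to $m$ have norm at most $M$. At each step, the two increments in
\eqref{eq:unroll} therefore differ by at most $M_{m2}\|\phi-\phi'\|+2MM_{m1}$. Sum over the steps
and use that the losses are $M$-Lipschitz.
\end{proof}

The next lemma is the classical Landau--Hadamard inequality.

\begin{lemma}\label{lem:landau}
If $h$ maps $\R$ to a Euclidean space, $\|h\|\le A$ and $h'$ is $B$-Lipschitz, then
$\|h'\|\le\sqrt{2AB}$.
\end{lemma}
\begin{proof}
Taylor's formula gives $\|h(t+s)-h(t-s)-2sh'(t)\|\le Bs^2$. So $\|h'(t)\|\le A/s+Bs/2$. Take the
infimum over $s>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
\emph{Part (a).} Let $\phi\in\Phi$, and let $v$ be a unit vector in the direction of
$\nabla f(\phi)$. Since $\phi+rv\in U$, convexity and Lemma~\ref{lem:coarse} give
$r\|\nabla f(\phi)\|\le f(\phi+rv)-f(\phi)\le rG$.

\emph{The polynomial bounds in (b) and (c).} Fix a unit vector $v$, let
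$h(s)=\theta_T^i(\phi+sv)$, and suppose that $\rho_\theta<\infty$. Since $h''$ is
$\rho_\theta$-Lipschitz, $\|h(s)-h(-s)-2sh'(0)\|\le\rho_\theta s^3/3$. By Lemma~\ref{lem:coarse},
\[
\|h'(0)\|\le a_T+\frac{b_T}{2s}+\frac{\rho_\theta s^2}6 .
\]
Take $s=(b_T/\rho_\theta)^{1/3}$, or let $s\to\infty$ if $\rho_\theta=0$. This gives
$M_\theta\le a_T+\frac23b_T^{2/3}\rho_\theta^{1/3}=\cO(\Lambda')$, where
$\Lambda'=T+T^{2/3}\rho_\theta^{1/3}$. Lemma~\ref{lem:landau} applied to $h'$ gives
$\|h''\|\le\sqrt{2M_\theta\rho_\theta}$. By the chain rule and $\rho_\theta\le\Lambda'^3$,
\[
H\le LM_\theta^2+M\sqrt{2M_\theta\rho_\theta}=\cO(\Lambda'^2).
\]
Now let $\rho_\theta$ be arbitrary and $f=\hat g_T^i$. Moving a distance $s$ in the direction of
the gradient gives $s\|\nabla f(\phi)\|-Hs^2/2\le M(a_Ts+b_T)$. Optimizing $s$ yields
$\|\nabla f\|\le Ma_T+\sqrt{2Mb_TH}$. Hence $\Gamma_{12}=\cO(T+\sqrt{TH})$.

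\emph{The exponential bounds in (b) and (c).} Omit the task index, and write
$z_t=\nabla\hat l_t(\theta_t)$ and $V_t=\nabla_\phi\theta_t$. Then $V_0=0$ and
\begin{equation}\label{eq:jac}
V_{t+1}=\big(I+\nabla_zm(z_t,\phi)\nabla^2\hat l_t(\theta_t)\big)V_t+\nabla_\phi m(z_t,\phi).
\end{equation}
So $\|V_{t+1}\|\le Q\|V_t\|+M_{m2}$, and $\|V_t\|=\cO(Q^t)$.

Consider a second run, marked by primes, with weights $\phi'$ and with losses whose gradients and
Hessians differ from the first by at most $\Delta$ and $\widetilde\Delta$. Put
$\epsilon=\|\phi-\phi'\|+\Delta$. We have $\|z_t-z_t'\|\le L\|\theta_t-\theta'_t\|+\Delta$ and
$\|\theta_{t+1}-\theta_{t+1}'\|\le Q\|\theta_t-\theta_t'\|+\cO(\epsilon)$. Thus
$\|\theta_t-\theta'_t\|$ and $\|z_t-z_t'\|$ are $\cO(Q^t\epsilon)$. Between the two runs, the
matrix multiplying $V_t$ in \eqref{eq:jac} changes by $\cO(Q^t\epsilon+\widetilde\Delta)$, and the
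last term changes by $\cO(Q^t\epsilon)$. Therefore
\[
\|V_{t+1}-V'_{t+1}\|\le Q\|V_t-V_t'\|+\cO(Q^{2t}\epsilon+Q^t\widetilde\Delta),
\]
which sums to $\|V_T-V_T'\|=\cO(Q^{2T}\epsilon+TQ^T\widetilde\Delta)$. The meta-gradient is
$V_T^\top$ times the gradient of the evaluation loss at $\theta_T$. The latter has norm at most
$M$ and changes by $\cO(Q^T\epsilon)$. So the meta-gradient changes by
$\cO(Q^{2T}\epsilon+TQ^T\widetilde\Delta)$. Taking $\Delta=\widetilde\Delta=0$ gives
$H=\cO(Q^{2T})$. Taking $\phi=\phi'$ gives the remaining bound on $\Gamma_{12}$.
\end{proof}

The next lemma is deterministic. It tracks distances instead of function values, as in
\citet{nemirovski}, so the outer step sizes need not be small compared with $1/H$.

\begin{lemma}\label{lem:train}
In the setting of Theorem~\ref{thm:main}, let $e=\nabla\hat g_T^1(\phi_*^1)$. Then
\[
\|\phi_K-\phi_*^1\|\le\frac G\mu\sqrt{\frac\kappa K}+\frac{5\|e\|}{2\mu},\qquad
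\|\phi^+-\phi_*^1\|\le\frac G\mu\sqrt{\frac\kappa K}+\frac{11\|e\|}{4\mu}+\alpha\Gamma_{12}.
\]
\end{lemma}
\begin{proof}
Fix $\phi\in\Phi$, and put $x=\phi-\phi_*^1$ and $w=\nabla\hat g_T^1(\phi)$. Define
\[
A=\nabla^2\hat g_T^1(\phi),\qquad B=\int_0^1\nabla^2\hat g_T^1(\phi-s\alpha w)\,ds,\qquad
S=\int_0^1\nabla^2\hat g_T^1(\phi_*^1+sx)\,ds .
\]
The eigenvalues of $A$ and $S$ lie in $[\mu,H]$, and $\|B\|\le H$. Moreover, $w=Sx+e$ and
\[
\nabla\hat G_T(\phi)=Pw,\qquad P=(I-\alpha A)(I-\alpha B).
\]
Since $\alpha H\le1/4$, we have $\|I-\alpha A\|\le1$, $\|P\|\le5/4$ and
\[
\|I-P\|=\|\alpha A+(I-\alpha A)\alpha B\|\le2\alpha H\le\tfrac12\sqrt{\mu/H}.
\]
From $\|Sx\|^2\le H\langle Sx,x\rangle$ and $\mu\|x\|^2\le\langle Sx,x\rangle$, we get
$|\langle(I-P)Sx,x\rangle|\le\frac12\langle Sx,x\rangle$. It follows that
\[
\langle\nabla\hat G_T(\phi),x\rangle\ge\frac\mu2\|x\|^2-\frac54\|e\|\|x\|
\ge\frac\mu4\|x\|^2-\frac{25\|e\|^2}{16\mu}.
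\]
Proposition~\ref{prop:reg}(a) gives $\|\nabla\hat G_T(\phi)\|\le5G/4$. The projection does not
increase the distance to $\phi^1_*$. So
$u_k=\|\phi_k-\phi_*^1\|^2-25\|e\|^2/(4\mu^2)$ satisfies
\[
u_{k+1}\le\Big(1-\frac{\mu\beta_k}2\Big)u_k+\frac{25}{16}\beta_k^2G^2 .
\]

We claim that $u_k\le\kappa G^2/(\mu^2k)$ for all $k\ge1$. For $\phi\in\Phi$ we have
$\mu\|x\|^2\le\langle\nabla g_T^1(\phi),x\rangle\le G\|x\|$. Hence $u_k\le G^2/\mu^2$, which
proves the claim for $k\le\kappa$. If $k+1>\kappa$, then $\beta_k=8/(\mu(k+1))$. By induction and
$\kappa\ge50$,
\[
u_{k+1}\le\frac{G^2}{\mu^2}\Big(\frac{k-3}{k+1}\cdot\frac\kappa k+\frac{100}{(k+1)^2}\Big)
\le\frac{\kappa G^2}{\mu^2(k+1)}\Big(1-\frac3k+\frac2{k+1}\Big)\le\frac{\kappa G^2}{\mu^2(k+1)}.
\]
This proves the first inequality. For the second, take $\phi=\phi_K$ and write
\[
\phi^+-\phi_*^1=(I-\alpha S)x-\alpha e
+\alpha\big(\nabla\hat g_T^1(\phi_K)-\nabla\hat g_T^2(\phi_K)\big).
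\]
Then use $\|I-\alpha S\|\le1$ and $\alpha\le1/(4\mu)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
We use Theorem 3.5 of \citet{pinelis}: independent centered vectors $X_j$ in a Hilbert space with
$\|X_j\|\le G$ satisfy $\Pr(\|\sum_{j\le N}X_j\|\ge t)\le2\exp(-t^2/(2NG^2))$. The vectors
$\nabla f_1(\phi_*^1;\xi_j^1)$ are independent and have mean $\nabla g_T^1(\phi_*^1)=0$. Their
norms are at most $G$ by Proposition~\ref{prop:reg}(a). So $\|e\|\le G\sqrt{2\iota/N}$ with
probability at least $1-\delta$. Since $11\sqrt2/4<4$, Lemma~\ref{lem:train} then gives
\[
\|\phi_K-\phi_*^1\|\le R_0,\qquad \|\phi^+-\phi_*^3\|\le R .
\]
The function $g_T^3$ is $M_g$-Lipschitz and $H$-smooth, and $\nabla g_T^3(\phi_*^3)=0$. Hence
$\cE(\phi^+)\le\min\{HR^2/2,M_gR\}$. Proposition~\ref{prop:reg}(b) gives \eqref{eq:new}.

For \eqref{eq:newcvx}, write $\phi^+=\phi_*^3+sv$ with $\|v\|=1$ and $0\le s\le R$. If $s\ge r$,
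Lemma~\ref{lem:coarse} gives $\cE(\phi^+)\le M(a_Ts+b_T)\le Gs$. If $s<r$, convexity on the ball
gives $\cE(\phi^+)\le(s/r)\,\cE(\phi_*^3+rv)\le Gs$. \qed

\subsection{Proof of Remarks~\ref{rem:alpha} and~\ref{rem:tl}}
Apply Lemma~\ref{lem:landau} to $s\mapsto\langle\nabla f_i(\phi+sv;\xi),v\rangle$ for unit vectors
$v$. This gives $H^2\le2M_g\rho_g$. Since $H\ge\mu$,
\[
\frac\mu{8\rho_gM_g}\le\frac\mu{4H^2}\le\alpha_0 .
\]
The derivation of $R_0$ and $R$ uses $G$ only as a bound on $\|\nabla f_1\|$ over $\Phi$, and
$M_g$ is also such a bound. The comparison with \eqref{eq:old} now follows from $M_g=\cO(Q^T)$ and
Proposition~\ref{prop:reg}(c).

If $\phi-\alpha\nabla\hat g_T^1(\phi)=\widetilde\phi_*$, then
$\nabla\hat g_T^1(\widetilde\phi_*)=0$ gives
$\|\phi-\widetilde\phi_*\|\le\alpha H\|\phi-\widetilde\phi_*\|$. So $\phi=\widetilde\phi_*$.
Finally, the proof of Lemma~\ref{lem:train} allows different values of $\alpha\in[0,\alpha_0]$ in
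training and adaptation. \qed

\subsection{Proof of Corollary~\ref{cor:reuse}}
Only the bound on $e$ used independence. The set $\Phi$ is bounded, as shown in the proof of
Lemma~\ref{lem:train}. For all batches and all $\phi\in\Phi$, the point $\theta_T^1(\phi)$ lies in
the fixed ball $\mathcal B$ with center $\theta_0+Tm(0,\phi_0)$ and radius
$r_T=T(MM_{m1}+M_{m2}\operatorname{diam}\Phi)$.

For $\theta\in\mathcal B$ and $y\in\R^d$ with $\|y\|\le M_\theta$, let $h_{y,\theta}(\xi)$ be
$\langle y,\nabla l_1(\theta;\xi)\rangle$ clipped to $[-G,G]$. Take $\theta=\theta_T^1(\phi_*^1)$
and $y=\nabla_\phi\theta^1_T(\phi_*^1)v$, where $v$ is a unit vector in the direction of $e$. For
this pair the clipping is inactive, by Proposition~\ref{prop:reg}(a). Since
$\nabla g_T^1(\phi_*^1)=0$,
\[
\|e\|\le\sup_{y,\theta}\Big(\frac1N\sum_{j=1}^Nh_{y,\theta}(\xi_j^1)-\E_\xi h_{y,\theta}(\xi)\Big).
\]
We have $|h_{y,\theta}-h_{y',\theta'}|\le M\|y-y'\|+M_\theta L\|\theta-\theta'\|$. For
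$\epsilon=G/(100\sqrt N)$, the class therefore has a uniform $\epsilon$-net of size at most
\[
\mathcal N=(1+4MM_\theta/\epsilon)^d\,(1+4M_\theta Lr_T/\epsilon)^d .
\]
Put $\iota=\log(2\mathcal N/\delta)$, which has the stated order because $M_\theta=\cO(Q^T)$.
Hoeffding's inequality and a union bound give
$\|e\|\le G\sqrt{2\iota/N}+2\epsilon\le1.44\,G\sqrt{\iota/N}$ with probability at least
$1-\delta$. Since $1.44\cdot11/4<4$, the rest of the proof of Theorem~\ref{thm:main} applies. \qed

\subsection{Proof of Theorem~\ref{thm:adapt}}
Condition on a training sample with $\|\phi_K-\phi_*^1\|\le R_0$. Then $\phi_*^3\in\Psi$, and
$\Psi$ has diameter at most $2D$. Proposition~\ref{prop:reg}(a) gives $\cE(\bar\psi)\le2GD$. It
also shows that $w_j=\nabla f_2(\psi_j;\xi_j)$ has norm at most $G$.

The rest is the usual analysis of averaged stochastic gradient descent \citep{nemirovski}. Put
$x_j=\psi_j-\phi_*^3$ and $\eta=D/(G\sqrt n)$. Summing
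$\|x_{j+1}\|^2\le\|x_j\|^2-2\eta\langle w_j,x_j\rangle+\eta^2G^2$ and using $\|x_1\|\le D$ gives
$\sum_j\langle w_j,x_j\rangle\le GD\sqrt n$. The variables
$\langle\nabla g_T^2(\psi_j)-w_j,x_j\rangle$ are martingale differences with conditional ranges of
length at most $4GD$. By the Azuma--Hoeffding inequality, their sum is at most
$GD\sqrt{8n\iota}$ with probability at least $1-\delta$. By convexity of $g^3_T$,
\[
\cE(\bar\psi)\le\frac1n\sum_{j=1}^n\langle\nabla g_T^3(\psi_j),x_j\rangle
\le2D\Gamma_{23}+\frac{GD(1+\sqrt{8\iota})}{\sqrt n}\le2D\Gamma_{23}+5GD\sqrt{\frac\iota n},
\]
where we used $\iota\ge\log2$. A union bound completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix a smooth odd function $\tau$ with $0\le\tau'\le1$, with $\tau(u)=u$ on $[-2,2]$, and with
$\tau'=0$ outside $[-3,3]$. Then $|\tau|\le3$. The function $\nu(u)=\int_0^u\tau$ is even and
convex. It equals $u^2/2$ on $[-2,2]$, and $\nu(u)\ge\frac12\min\{1,u^2\}$. All instances have
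$\theta_0=0$. Below, $C_0\ge1$ is a sufficiently large absolute constant.

We first show that unrolling uniformly smooth maps can produce steep ramps, and also sharp corners
that are exactly convex.

\begin{lemma}\label{lem:realize}
Let $T\ge8$, $1\le\lambda\le2^{\lfloor T/4\rfloor}$ and $0\le b\le1$, and put
\[
W(u)=\tfrac12\Big(\sqrt{(u-b)^2+\lambda^{-2}}+\sqrt{(u+b)^2+\lambda^{-2}}\Big).
\]
Let $h(\cdot;\xi):\R^5\to\R$ be smooth, with derivatives of orders one to three bounded by an
absolute constant. Then there are an optimizer $m$, independent of $h$, and an optimizee such that
$f(\phi;\xi)=h(X,Y_0,Y_+,Y_-,Z;\xi)$, where
\[
X=T\phi,\quad Y_0=T\tau(\phi),\quad Y_\pm=T\arctan\big(\lambda(\tau(\phi)\mp b)\big),\quad
Z=TW(\tau(\phi)).
\]
The trajectory does not depend on the batches. Assumption~\ref{ass:lip} holds with
$\rho_\theta=C_0T\lambda^3$ and with all other constants absolute.
\end{lemma}
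\begin{proof}
Let $J=\lfloor T/4\rfloor$, $q=\lambda^{1/J}\in[1,2]$ and $c_T=T/(T-J-2)\le2$. Define
\[
A(\omega)=\arctan\frac{(q-1)\sin\omega\cos\omega}{\cos^2\omega+q\sin^2\omega}.
\]
This function is smooth and periodic, and its derivatives are bounded uniformly in $q$. The
subtraction formula for the tangent gives $\omega+A(\omega)=\arctan(q\tan\omega)$ for
$|\omega|<\pi/2$. By adding disjoint translates of one bump function, choose smooth gates
$\chi_1,\chi_2,\chi_3$ with uniformly bounded derivatives that agree on the integers with the
indicators of $\{1\}$, $\{2,\dots,J+1\}$ and $\{J+2,\dots,T-1\}$.

On the state $x=(\mathsf t,a,\omega_+,\omega_-,X,Y_0,Y_+,Y_-,Z)\in\R^9$, write
$\tilde a=2\tau(a/2)$ and define a vector field $F$ by
\begin{gather*}
F_{\mathsf t}=1,\qquad F_a=-\tilde a,\qquad F_X=0,\qquad
F_{\omega_\pm}=\chi_1(\mathsf t)\arctan(a\mp b)+\chi_2(\mathsf t)A(\omega_\pm),\\
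F_{Y_0}=c_T\chi_3(\mathsf t)\,\tilde a,\qquad F_{Y_\pm}=c_T\chi_3(\mathsf t)\,\tau(\omega_\pm),\\
F_Z=\frac{c_T\chi_3(\mathsf t)}2\sum_\pm\big[(\tilde a\mp b)\sin\omega_\pm+\lambda^{-1}\cos\omega_\pm\big].
\end{gather*}
The field $F$ and its first three derivatives are bounded by an absolute constant. For
$\theta=(x,w)\in\R^{18}$ and $z=(z_x,z_w)$, set
\[
l(\theta;\xi)=h(X,Y_0,Y_+,Y_-,Z;\xi)+\sum_{j=1}^9F_j(x)\sin w_j,\qquad
m(z,\phi)=\big(z_w+\tau(\phi)\mathbf e_a+\phi\,\mathbf e_X,\;0\big),
\]
where $\mathbf e_a,\mathbf e_X$ are coordinate vectors. The constants
$M,L,\rho,M_{m1},M_{m2},L_m$ are then absolute. Along the trajectory $w=0$, so $z_w=F(x)$ for
every batch, and
\[
x_{t+1}=x_t+F(x_t)+\tau(\phi)\mathbf e_a+\phi\,\mathbf e_X .
\]
Thus $\mathsf t=t$ and $X=t\phi$ at time $t$, and $a=\tilde a=\tau(\phi)$ for $t\ge1$. Put
$u_\pm=\tau(\phi)\mp b$. The step $t=1$ sets $\omega_\pm=\arctan u_\pm$. Each of the next $J$
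steps multiplies $\tan\omega_\pm$ by $q$, after which $\omega_\pm=\arctan(\lambda u_\pm)$ stays
fixed. At this value $\tau(\omega_\pm)=\omega_\pm$ and
\[
u_\pm\sin\omega_\pm+\lambda^{-1}\cos\omega_\pm=\sqrt{u_\pm^2+\lambda^{-2}} .
\]
The last $T-J-2$ steps therefore accumulate the stated values of $Y_0$, $Y_\pm$ and $Z$. All
coordinates of $\theta_T$ are now explicit. Since $\lambda\ge1$, their third derivatives in $\phi$
are at most an absolute constant times $T\lambda^3$.
\end{proof}

\paragraph{Reduction to testing.}
We use Le Cam's two-point method. Index the instances by $\sigma\in\{+1,-1\}$ and put
\[
\gamma_1=\tfrac18\sqrt{\iota/N},\qquad \gamma_2=\tfrac18\min\{1,\sqrt{\iota/n}\},\qquad
s=\bar\delta+T\gamma_1/\mu\in[D_*/8,D_*].
\]
Every instance has a coordinate $X$ whose final value is $T\phi$. The training loss is
$\mu\nu(X/T)-\xi X$, used as the function $h$ when Lemma~\ref{lem:realize} is applied. Here
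$\xi\in\{\pm1\}$ has mean $\sigma\gamma_1$. Since $\mu\le T$, the first three derivatives of this
loss are bounded by $4$, $1$ and an absolute constant. We get
\[
f_1(\phi;\xi)=\mu\nu(\phi)-T\xi\phi .
\]
This is $\mu$-strongly convex on $U=[-2,2]$, and $\phi_*^1=\sigma T\gamma_1/\mu\in\Phi$. We will
arrange that $\phi_*^3=\sigma s$, so that $\delta_{13}=\bar\delta$. In (a) and (b), the adaptation
task and its sample are those of training, so $\Gamma_{12}=0$. In (c), the adaptation samples are
signs with mean $\sigma\gamma_2$.

The Kullback--Leibler divergence between signs with means $\gamma$ and $-\gamma$ is
$\gamma\log\frac{1+\gamma}{1-\gamma}\le4\gamma^2$ for $0\le\gamma\le1/2$. So the laws
$\mathbb P_\pm$ of the learner's data have divergence
$\mathrm{KL}\le4N\gamma_1^2+4n\gamma_2^2\le\iota/8$. The Bretagnolle--Huber inequality
\citep[Lemma 2.6]{tsybakov} gives
$\mathbb P_+(E)+\mathbb P_-(E^c)\ge\frac12\exp(-\mathrm{KL})$ for every event $E$. Hence, for some
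$\sigma$,
\[
\mathbb P_\sigma(\sigma\hat\phi\le0)\ge\tfrac14(\delta/2)^{1/8}>2\delta,
\]
where we used $\delta\le1/16$. It remains to bound $\cE(\phi)$ from below when $\sigma\phi\le0$.

\paragraph{A linear instance.}
Take $\theta=X\in\R$, $m(z,\phi)=\phi$ and $l_3(X)=\nu(X-\sigma Ts)$. Then $\rho_\theta=0$ is
admissible, $\phi_*^3=\sigma s$, and for $\sigma\phi\le0$,
\begin{equation}\label{eq:lin}
\cE(\phi)=\nu(T(\phi-\sigma s))\ge\tfrac12\min\{1,T^2s^2\}.
\end{equation}

\paragraph{Part (a).}
Let $\lambda=\min\{Q^T,(\rho_\theta/C_0)^{1/3}\}$, so that $\Lambda_-\le T+C_0^{1/3}\lambda$. If
$\lambda\le T$, use \eqref{eq:lin}. Otherwise let $q=\lambda^{1/T}\in(1,Q]$, $\theta=(X,y)$, and
\[
m(z,\phi)=\big(\phi,\;(q-1)(z_y+\phi)\big),\qquad l_3(X,y)=\nu\big(y-\sigma s(1-q^{-T})\big).
\]
The stated values of $L$, $M_{m1}$ and $M_{m2}$ are admissible. On the training task, $\theta_T$
is linear in $\phi$. On the testing task, $v_t=y_t-\sigma s(1-q^{-T})$ satisfies
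\[
v_{t+1}=v_t+(q-1)(\tau(v_t)+\phi).
\]

We check the condition on $\rho_\theta$. Differentiating in $\phi$ gives $0\le v_t'\le q^t-1$.
For $j=2$, and then for $j=3$, the chain rule and the bounds on lower derivatives give
\[
|v_{t+1}^{(j)}|\le q|v_t^{(j)}|+C_j(q-1)q^{jt}
\]
with an absolute constant $C_j$. Since $2q-1\le q^j$, induction yields
$|v_t^{(j)}|\le C_jq^{jt}$. In particular, $|v_T'''|\le C_0\lambda^3\le\rho_\theta$.

Now let $\phi=\sigma s+u$ with $(\lambda-1)|u|\le1$. By induction on $t\le T$,
\[
v_t=\sigma s(q^{t-T}-1)+(q^t-1)u ,
\]
because this expression stays in $[-2,2]$, where $\tau$ is the identity. So
$v_T=(\lambda-1)u$, and $g_T^3=\nu(v_T)$ attains its minimum $0$ at $\sigma s$. Since $v_T$ is
nondecreasing in $\phi$, we have $|v_T|\ge\min\{1,(\lambda-1)s\}$ whenever $\sigma\phi\le0$. Thus
$\cE(\phi)\ge\frac12\min\{1,(\lambda-1)^2s^2\}$. As $\lambda>T\ge8$, this proves (a).

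\paragraph{Part (b).}
If $\rho_\theta<C_0T$, then $\Lambda\le(1+C_0^{1/3})T$ and \eqref{eq:lin} suffices. Otherwise let
$\lambda=(\rho_\theta/(C_0T))^{1/3}$. Then $1\le\lambda\le2^{T/6-1}\le2^{\lfloor T/4\rfloor}$ and
$\Lambda\le(1+C_0^{1/3})T\lambda$. Apply Lemma~\ref{lem:realize} with $b=s$, and with
$h=\nu(Y_\sigma)$ for the testing task. The testing risk vanishes at $\sigma s$. For
$\sigma\phi\le0$,
\[
|Y_\sigma|\ge T\arctan(\lambda s)\ge\tfrac\pi4T\min\{1,\lambda s\}.
\]
Hence $\cE(\phi)\ge\frac12\min\{1,(\pi T\lambda s/4)^2\}$, which proves (b).

\paragraph{Part (c).}
Put $\gamma_3=\min\{1/4,\gamma_2+\bar\Gamma/T\}$. We have $\gamma_3\ge\gamma_2\ge1/(8\sqrt n)$ and
$\lambda s\ge4n^{1/4}$, so $(\lambda s)^{-2}\le\gamma_3/2$. We first choose $b$. Write
\[
W'(u)=\tfrac12\big(\varsigma(b+u)-\varsigma(b-u)\big),\qquad
\varsigma(v)=v/\sqrt{v^2+\lambda^{-2}} .
\]
For $v>0$ we have $1-1/(2\lambda^2v^2)\le\varsigma(v)\le1$. Therefore
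\begin{equation}\label{eq:flat}
W'(u)\le\frac1{4\lambda^2(b-u)^2}\qquad(0\le u<b).
\end{equation}
For $b=s$, $W'(s)=\varsigma(2s)/2\ge1/4\ge\gamma_3$. For $b=2s$, \eqref{eq:flat} gives
$W'(s)\le\gamma_3$. By continuity there is $b\in[s,2s]$ with $W'(s)=\gamma_3$. This $b$ is at most
$1$ and does not depend on $\sigma$.

Apply Lemma~\ref{lem:realize} with $h=Z-\xi Y_0$ for adaptation and $h=Z-\sigma\gamma_3Y_0$ for
testing. Then
\[
f_2(\phi;\xi)=T\big[W(\tau(\phi))-\xi\tau(\phi)\big],\qquad
g_T^3(\phi)=T\big[W(\tau(\phi))-\sigma\gamma_3\tau(\phi)\big].
\]
Both functions are convex on $U$. The testing risk is minimized at $\sigma s\in\Phi$, and
$\Gamma_{23}=T(\gamma_3-\gamma_2)\le\bar\Gamma$. By \eqref{eq:flat}, $W'\le\gamma_3/2$ on
$[0,s/2]$, and by convexity $W'\le\gamma_3$ on $[0,s]$. Since $W$ is even and convex, for
$\sigma\phi\le0$ we obtain
\[
\cE(\phi)\ge\cE(0)=T\int_0^s(\gamma_3-W'(u))\,du\ge\frac{T\gamma_3s}4
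\ge\frac{D_*}{256}\min\Big\{T,\;\bar\Gamma+T\sqrt{\frac\iota n}\Big\}.
\]
This proves (c). \qed

\end{document}
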